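# Solving Low-Rank Games from Row-and-Column Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-sum games that are accessed only through payoffs and best responses to mixed strategies, as in the double oracle method. That method can take exponentially many iterations, even on extensive-form games. Known polynomial-time alternatives need the game tree, or an oracle stronger than best response. We show that neither is necessary.

For every payoff matrix of rank $r$ with entries in $[-1,1]$, a deterministic polynomial-time algorithm finds an $\varepsilon$-equilibrium from $O(r^2\log^2(r/\varepsilon))$ best responses, however many strategies the players have. It is given no features or factorization. In particular, extensive-form games can be solved exactly, as black boxes, in oracle-polynomial time. One player's oracle is called only $O(r\log(r/\varepsilon))$ times, which is optimal for $\varepsilon\le 1/r$.

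We also show that $\tilde\Theta(r)$ best responses are necessary and sufficient at constant accuracy. Without best responses, an $n\times n$ game takes $\tilde\Theta(rn)$ payoff queries at high accuracy. None of these results assumes incoherence.

**Keywords:** zero-sum games, low-rank matrices, best-response oracles, double oracle, row and column measurements

## 1 Introduction

In many learning problems one must solve a zero-sum game whose payoff matrix $A$ is too large to write down. Its rows and columns may be policies, classifiers or attacks. Two operations are usually available: evaluating a pair of pure strategies, and computing a best response to a mixture of the opponent's strategies. The double oracle method [2] and its reinforcement learning version PSRO [3] are built from these operations.

Their worst-case guarantees are poor. Hazan and Koren [4] proved that general $n\times n$ games need $\tilde\Omega(\sqrt n)$ time in this model, so some structure must be assumed. Zhang and Sandholm [5] showed that, with adversarial tie-breaking, double oracle can take time exponential in the size of an extensive-form game. This leaves the following question open:

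> Is there a method that uses only payoffs and best responses, and that solves every extensive-form game, or more generally every bilinear game, in time polynomial in its dimension?

We answer it positively. The only structure we use is that $A$ has low rank.

Our starting point is the row-and-column scheme of Wagner and Zuk [1]. They recover a low-rank matrix by using a few column measurements as a basis, and fitting the remaining data to that basis by least squares. Their measurements are random, and they need incoherence when single rows and columns are sampled. In a game we cannot hope to recover the matrix, so we choose the measurements adaptively. If least squares explains a new measurement, the current basis is good enough to make progress towards an equilibrium. If it does not, the measurement joins the basis, and low rank limits how often this happens.

For games of rank at most $r$ we obtain the following bounds.

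| Resource | Upper bound | Lower bound |
|---|---|---|
| Best responses, both players | $O(r^2\log^2(r/\varepsilon))$ | $\Omega(r\log(1/\varepsilon))$ |
| Best responses of the row player, same algorithm | $O(r\log(r/\varepsilon))$ | $\Omega(r\log(1/\varepsilon))$ |
| Best responses, small constant $\varepsilon$ | $O(r\log^2 r)$ | $\Omega(r)$ |
| Payoff queries only, $\varepsilon\le 1/(8r)$ | $O(rn\log(n/\varepsilon)\log(1/\varepsilon))$ | $\Omega(rn)$ |

The first line, Theorem 2, is our main result.

### 1.1 Prior Work

**Best responses only.** Fictitious play can converge as slowly as $t^{-1/r}$ on the $r\times r$ identity matrix [6]. Assos et al. [7] give bounds that do not depend on $n$, but are exponential in a Littlestone-type dimension of the game. We know of no earlier bound polynomial in the rank in this model.

**Stronger access.** XDO [8] needs only linearly many iterations, but it mixes strategies at each information set, and so uses the game tree. The ellipsoid method applies when one player has few pure strategies [9]. Bilinear games can also be solved when *arbitrary* linear functions can be optimized over the strategy sets in known coordinates [10, 11]. The closest result to ours is that of Farina and Pipis [12]. They compute exact equilibria from a weak response oracle for one player and a separation oracle for the other player's strategy set. We have no description of either set.

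**Payoff queries.** Exact equilibria of general zero-sum games need $\Omega(n^2)$ queries [13], while $\tilde O(n/\varepsilon^2)$ queries suffice for accuracy $\varepsilon$ [14]. The recent bound of $\tilde O(\varepsilon^{-2/3})$ for the stronger matrix-vector queries is also polynomial in $1/\varepsilon$ [15]. Maiti et al. [16] use $\tilde O(n\,\mathrm{poly}(k))$ payoff queries when the equilibria are supported on $k$ strategies. Matrix completion has been applied to low-rank games under incoherence [17].

**Borrowed tools.** Besides [1], we use the following ideas.

- Lemmas 1 and 2 adapt the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [18]. In our version only the *center* of the ellipsoid has to lie in the strategy set.
- The pivot step of Algorithm 1 is adaptive cross approximation [19].
- Counting unexplained measurements by a determinant is the elliptical potential argument [20].
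- Algorithm 4 perturbs the history, as in [21], and is analyzed by Gaussian smoothing [22]. Its regret rate was known for algorithms that see the payoffs of all strategies [23].

## 2 Preliminaries and Notations

Let $A\in[-1,1]^{n_1\times n_2}$ have rank at most $r$, where $r$ is known. Let $n=\max(n_1,n_2)$ and $\varepsilon\in(0,1/2]$. We write $A_{i\bullet}$ for a row, $A_{\bullet j}$ for a column, and $A_{IJ}$ for a submatrix. The set of distributions on $I$ is $\Delta_I$, and $\Delta_m=\Delta_{[m]}$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Id}$ is the identity matrix.

The row player maximizes, and $\mathrm{val}(A)$ is the value of the game. A pair $(x,y)$ of mixed strategies is an *$\varepsilon$-equilibrium* if
$$\mathrm{gap}(x,y):=\max_i A_{i\bullet}y-\min_j x^TA_{\bullet j}\le\varepsilon .$$

We consider two models.

1. **Payoff model.** The algorithm may query any entry of $A$.
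2. **Best-response model.** The algorithm starts with the names of one row and one column. It may query the payoff of any pair of strategies it knows. For mixtures $x,y$ of known strategies it may call
$$\mathrm{BR}^{(R)}(y)\in\arg\max_i A_{i\bullet}y,\qquad \mathrm{BR}^{(C)}(x)\in\arg\min_j x^TA_{\bullet j},$$
and the answers become known. Ties are broken by an arbitrary fixed measurable rule.

For a matrix $F$, a vector $g$ and $\gamma>0$, define the regularized least-squares cost and the potential
$$q_\gamma(g\mid F)=\min_c\big\{\|c\|^2+\gamma^{-2}\|g-Fc\|^2\big\},\qquad V_\gamma(F)=\tfrac12\log\det(\mathrm{Id}+\gamma^{-2}F^TF).$$
Appending rows or columns to $F$ cannot decrease $V_\gamma$. Since $q_\gamma(g\mid F)=g^T(\gamma^2\mathrm{Id}+FF^T)^{-1}g$, the matrix determinant lemma gives
$$V_\gamma([F\ g])=V_\gamma(F)+\tfrac12\log\big(1+q_\gamma(g\mid F)\big).\tag{1}$$

A *shape* is a symmetric matrix $B$ with $0\prec B\preceq\mathrm{Id}$. If $f_i^T$ are the rows of $F$, then $B_F=(\mathrm{Id}+\gamma^{-2}F^TF)^{-1/2}$ is a shape, and
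$$\|B_Ff_i\|\le\gamma\ \text{ for all } i,\qquad \log\det B_F=-V_\gamma(F).\tag{2}$$

Throughout, $\kappa=1/40$.

**Definition 1 (Center).** Let $Z$ be a convex set with diameter at most $\delta$. Given half-spaces $H_l=\{z:f_l^Tz\le b_l\}$ for $l\le k$, let
$$\Phi_k=\sup\big\{\log\det B:\ z\in Z,\ B\text{ a shape},\ f_l^Tz+2\delta\|Bf_l\|\le b_l\ \text{ for all } l\le k\big\}.$$
A point $z$ is a *center* of $H_1,\dots,H_k$ in $Z$ if it belongs to a feasible pair $(z,B)$ with $\log\det B\ge\Phi_k-\kappa$.

### 2.1 Comparison to Standard Oracles

A cutting-plane method queries the center of the region that it has not yet excluded. In the best-response model that query may be unavailable, since only mixtures of known strategies can be submitted. Moreover, such a method asks only for a violated constraint, and here that is not enough.

**Example 1.** Let $A_{ij}=(i-j)/n$. This game has rank 2 and value 0. Suppose each oracle returns the index just above the support of its query. Every answer strictly beats the query. Yet an algorithm that starts at index 1 needs $\Omega(n)$ calls to reach gap $1/2$.

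So a solution has to use the optimality of the responses.

In the payoff model the obstacle is different. A matrix with one nonzero entry has rank 1, and recovering it takes $\Omega(n_1n_2)$ queries. The game must therefore be solved without completing the matrix.

## 3 Algorithms for Finding an Equilibrium

We begin with the payoff model, where the idea is simplest, and then treat best responses.

### 3.1 Payoff Queries

We keep fully read pivot rows $P$ and pivot columns $P'$ such that $A_{PP'}$ is invertible. They define the estimate
$$\hat A=A_{\bullet P'}A_{PP'}^{-1}A_{P\bullet},$$
which is the noiseless estimator of [1]. Initially there are no pivots and $\hat A=0$. The estimate is used only to decide what to read next.

**Algorithm 1.** *Input:* a threshold $v$ and a margin $\gamma$. Set $I=J=\emptyset$ and repe:

1. If $I\neq\emptyset$ and $\mathrm{val}(A_{I\bullet})\ge v-\gamma$, return an optimal row strategy of $A_{I\bullet}$. If $J\neq\emptyset$ and $\mathrm{val}(A_{\bullet J})\le v+\gamma$, return an optimal column strategy of $A_{\bullet J}$.
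2. Let $y$ be a center of $\{A_{i\bullet}y\le v\}_{i\in I}$ in $\Delta_{n_2}$. Let $x$ be a center of $\{x^TA_{\bullet j}\ge v\}_{j\in J}$ in $\Delta_{n_1}$. Use $\delta=2$ for both.
3. If $x^T\hat Ay\ge v$, read a row $i$ with $\hat A_{i\bullet}y\ge v$. Otherwise read a column $j$ with $x^T\hat A_{\bullet j}\le v$.
4. If what was read agrees with $\hat A$, add it to $I$ or $J$. Otherwise take an entry $(i,j)$ of disagreement, read both its row and its column, and add them to the pivots.

### 3.2 Best Responses

Now no row or column can be read in full. The algorithm keeps:

- a set $I$ of rows;
- the best column strategy $\bar y$ tested so far, and its guarantee $v=\max_iA_{i\bullet}\bar y$;
- a design matrix $D\in\mathbb R^{n_2\times k}$, whose columns are differences of mixtures of known columns;
- an integer level $\ell$.

The column measurements $F=A_{I\bullet}D$ are computed from payoffs of known strategies. Their rows $f_i^T$ serve as coordinates for the strategies in $I$. Define
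$$\mathcal B_\ell=\big\{k\times k\text{ shapes }B:\ \log\det B\ge(\tfrac12-\ell)\kappa\big\},\qquad U(y,B)=\max_{i\in I}\big(A_{i\bullet}y+\|Bf_i\|\big).$$
Thus $U(y,B)$ is the largest payoff that a row of $I$ obtains against an ellipsoid around $y$. The set $\mathcal B_\ell$ is convex and compact, and $\mathcal B_0=\emptyset$.

Let $N$ be the least positive integer with
$$N>1+25r\log\big(1+4(N+1)^4/\varepsilon^2\big),\qquad\text{and set}\quad\gamma=\varepsilon/(N+1).\tag{3}$$
Then $N=O(r\log(r/\varepsilon))$.

**Definition 2.** Level $\ell$ is *empty* if $U(y,B)>v-\ell\gamma$ for all $y\in\Delta_{n_2}$ and all $B\in\mathcal B_\ell$.

This is a statement about all column strategies, including those never seen. It can still be certified by best responses. The function $U$ depends on $y$ only through the payoffs $A_{I\bullet}y$, and is increasing in them. Its dual variables are therefore mixtures of known rows, which are legal queries. To use this, let
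$$h(x)=\min_{B\in\mathcal B_\ell}\sum_{i\in I}x_i\|Bf_i\|,\qquad Z=\{(x,u):x\in\Delta_I,\ -1\le u\le h(x)\}.$$
The function $h$ is concave, with values in $[0,2\sqrt k]$. Hence $Z$ is convex, with diameter at most $\delta=3+2\sqrt k$.

**Algorithm 2 (Search).** Set $b=v-\ell\gamma$ and $J=\emptyset$, and repeat:

1. Let $(x,u)$ be a center of $\{x^TA_{Ij}+u\ge b\}_{j\in J}$ in $Z$. Let $j=\mathrm{BR}^{(C)}(x)$.
2. If $x^TA_{Ij}+u>b$, return the *certificate* $(x,j)$. Otherwise add $j$ to $J$.
3. Find $(y,B)\in\Delta_J\times\mathcal B_\ell$ that minimizes $U$ to within $\gamma/4$. If $U(y,B)\le b+\gamma/2$, return the *candidate* $(y,B)$.

**Algorithm 3 (Row-and-Column Double Oracle).** Let $\bar y$ be the initial column and let $i_0=\mathrm{BR}^{(R)}(\bar y)$. Set $I=\{i_0\}$, $v=A_{i_0\bullet}\bar y$ and $\ell=1$. Let $D$ be a single zero column. Repeat the following iteration:

1. Run Search. If it returns a certificate, go to step 5. Otherwise call the candidate $(y,B)$.
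2. Let $a=\mathrm{BR}^{(R)}(y)$ and add it to $I$. If $A_{a\bullet}y<v$, set $\bar y=y$ and $v=A_{a\bullet}y$.
3. Run Search again. If it returns a certificate, go to step 5. Otherwise call the candidate $(y',B')$.
4. Append $y'-y$ to $D$, and end the iteration.
5. Let $(x,j)$ be the certificate. If $v-x^TA_{Ij}\le\varepsilon$, output $(x,\bar y)$ and stop. Otherwise increase $\ell$ by one, and end the iteration.

### 3.3 Low Accuracy

For constant $\varepsilon$, random column measurements give a simpler and faster method.

**Algorithm 4.** *Input:* $T\ge2$. Set $\sigma=(4\log T)^{-1/2}$, and let $i_1,j_1$ be the initial strategies. For $t=2,\dots,T$:

1. Draw fresh independent weights $\xi_1,\dots,\xi_{t-1}\sim\mathcal N(1,\sigma^2)$.
2. If all are positive, let $i_t$ be the best response to the mixture of $j_1,\dots,j_{t-1}$ with weights proportional to $\xi$. Otherwise let $i_t=i_1$.
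3. Choose $j_t$ in the same way from $i_1,\dots,i_{t-1}$, with independent weights.

Output the empirical distributions of $(i_t)_{t\le T}$ and $(j_t)_{t\le T}$.

## 4 Performance Guarantees

All proofs are in the Appendix. We start with two geometric lemmas. The first says that two ellipsoids with separated centers can be merged into one whose volume exceeds the geometric mean of theirs.

**Lemma 1.** Let $B,B'$ be shapes, and let $c$ satisfy $\|c\|\le1/2$ and $\|B'^{-1}c\|\ge1$. Then there is a shape $B''$ with
$$\log\det B''\ge\tfrac12(\log\det B+\log\det B')+\kappa$$
such that, for every vector $f$ and real number $s$,
$$\|Bf\|\le s+\tfrac12f^Tc\ \text{ and }\ \|B'f\|\le s-\tfrac12f^Tc\quad\Longrightarrow\quad\|B''f\|\le s.\tag{4}$$

**Lemma 2.** In Definition 1, let $f_1,\dots,f_t$ have norm at most $R$ and span a space of dimension at most $\rho$. Suppose that:

- (i) for each $0\le k<t$, some center $z_k$ of $H_1,\dots,H_k$ has $f_{k+1}^Tz_k\ge b_{k+1}$;
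- (ii) some $z^*\in Z$ has $f_l^Tz^*\le b_l-\eta$ for all $l\le t$, where $\eta>0$.

Then $t\le20\rho\log(1+4t\delta^2R^2/\eta^2)$.

### 4.1 Payoff Queries

**Theorem 1.**

(a) Bisection with Algorithm 1 deterministically finds an $\varepsilon$-equilibrium after reading $O(r\log(n/\varepsilon)\log(1/\varepsilon))$ rows and columns.

(b) Let $r\ge2$, $n\ge2r+9$ and $\varepsilon\le1/(8r)$. Any randomized algorithm that finds an $\varepsilon$-equilibrium of every $n\times n$ game of rank at most $r$, with probability at least $2/3$, makes at least $rn/6$ payoff queries in the worst case.

### 4.2 Best Responses

**Theorem 2.** For every $A\in[-1,1]^{n_1\times n_2}$ of rank at most $r$ and every tie-breaking rule, Algorithm 3 outputs an $\varepsilon$-equilibrium. It makes

- $O(r\log(r/\varepsilon))$ calls to $\mathrm{BR}^{(R)}$,
- $O(r^2\log^2(r/\varepsilon))$ calls to $\mathrm{BR}^{(C)}$, and
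- $O(r^3\log^3(r/\varepsilon))$ payoff queries.

It can be implemented in deterministic time polynomial in $r$, $\log(1/\varepsilon)$ and the bit length of the oracle answers.

**Corollary 1.** If the entries of $A$ are integer multiples of $1/W$ for a known integer $W$, an exact equilibrium can be computed in the best-response model in time polynomial in $r$, $\log W$ and the length of strategy names. This statement and Theorem 2 apply to every two-player zero-sum extensive-form game, with or without perfect recall, with $r$ equal to the number of leaves.

The next bound shows that the number of row best responses in Theorem 2 is optimal up to a constant when $\varepsilon\le1/r$. It holds even if all other queries are free.

**Theorem 3.** Let $r\ge4$ and $\varepsilon\le1/64$. There is a game of rank at most $r$, and a pair of initial strategies, on which every algorithm in the best-response model must call *each* of the two oracles $\Omega(r\log(1/\varepsilon))$ times before it can output an $\varepsilon$-equilibrium. This holds for every tie-breaking rule.

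At constant accuracy the lower bound is attained, up to logarithms, for both oracles at once.

**Theorem 4.** Algorithm 4 makes at most $2T$ best-response calls and no payoff queries. Its output satisfies
$$\mathbb E\,\mathrm{gap}=O\big(\sqrt{r/T}\,\log(rT)\big).$$

## 5 Discussion

Best responses and payoffs suffice to solve a zero-sum game in time polynomial in its rank. The exponential behavior of double oracle on extensive-form games is therefore a consequence of the mixtures it chooses to query. The same oracles, queried differently, give an exact polynomial-time algorithm.

We have not determined the total number of best responses needed at high accuracy. It lies between $r\log(1/\varepsilon)$ and $r^2\log^2(r/\varepsilon)$. Our results assume exact oracles, and they give no polynomial bound for succinct games of exponential rank, such as general partially observable stochastic games. Algorithm 3 solves semidefinite programs, and we have not tested it numerically.

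## 6 Appendix

### 6.1 Proofs of the Geometric Lemmas

**Proof of Lemma 1.** Diagonalize simultaneously, so that $B'^2=SS^T$ and $B^2=S\Lambda^2S^T$ with $\Lambda$ diagonal and positive. Then $\|B'f\|=\|S^Tf\|$ and $\|Bf\|=\|\Lambda S^Tf\|$. Put $G=S\Lambda S^T$. It satisfies
$$\det G=\det B\det B',\qquad G\preceq\tfrac12(B^2+B'^2)\preceq\mathrm{Id}.$$

We construct $Q$ with $0\prec Q\preceq\mathrm{Id}$ and $\det Q\ge\frac{18}{17}\det G$, such that the premises of (4) imply $f^TQf\le s^2$. The premises also imply $s\ge0$, and $\frac12\log\frac{18}{17}>\kappa$. So $B''=Q^{1/2}$ will prove the lemma.

*Case 1: some $\Lambda_{mm}\ge2$.* Take $Q=S\big(\frac{\mathrm{Id}+\Lambda}2\big)^2S^T$. Then $Q\preceq\frac12(B^2+B'^2)\preceq\mathrm{Id}$. By the triangle inequality,
$$(f^TQf)^{1/2}\le\tfrac12(\|Bf\|+\|B'f\|)\le s.$$
Finally,
$$\frac{\det Q}{\det G}=\prod_m\frac{(1+\Lambda_{mm})^2}{4\Lambda_{mm}}\ge\frac98 .$$

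*Case 2: $\Lambda\preceq2\,\mathrm{Id}$.* Let $G_1=G+\frac14cc^T$. By Cauchy–Schwarz,
$$f^TGf\le\|Bf\|\,\|B'f\|\le s^2-\tfrac14(f^Tc)^2,$$
so $f^TG_1f\le s^2$. Since $G\preceq2B'^2$, we have $c^TG^{-1}c\ge\frac12$, and hence $\det G_1\ge\frac98\det G$.

By interlacing, at most one eigenvalue of $G_1$ exceeds 1. That eigenvalue is at most $1+\frac14\|c\|^2\le\frac{17}{16}$. Obtain $Q$ from $G_1$ by lowering it to 1, if it exists. Then $Q\preceq G_1$, $Q\preceq\mathrm{Id}$, and $\det Q\ge\frac{16}{17}\cdot\frac98\det G=\frac{18}{17}\det G$. ∎

**Proof of Lemma 2.** Let $F$ have rows $f_1^T,\dots,f_t^T$. By (ii), and by (2) with $\gamma=\eta/(2\delta)$, the pair $(z^*,B_F)$ is feasible for all $t$ half-spaces. Therefore
$$\Phi_t\ge-\tfrac\rho2\log(1+4t\delta^2R^2/\eta^2).$$
Since $\Phi_0=0$, it suffices to prove that $\Phi_{k+1}\le\Phi_k-\kappa$ for $k<t$.

Let $(z_k,B)$ be the pair that makes $z_k$ a center. Let $(z',B')$ be any feasible pair for $H_1,\dots,H_{k+1}$. Put $c=(z'-z_k)/(2\delta)$, so that $\|c\|\le\frac12$.

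By (i), $\|B'f_{k+1}\|\le-f_{k+1}^Tc$. Conditions (i) and (ii) together give $f_{k+1}\ne0$, so Cauchy–Schwarz yields $\|B'^{-1}c\|\ge1$.

Let $B''$ be given by Lemma 1 and let $z''=\frac12(z_k+z')$. For $l\le k$, the premises of (4) hold with $f=f_l$ and $s=(b_l-f_l^Tz'')/(2\delta)$. So $(z'',B'')$ is feasible for $H_1,\dots,H_k$, and
$$\Phi_k\ge\tfrac12(\Phi_k-\kappa+\log\det B')+\kappa .$$
This rearranges to $\log\det B'\le\Phi_k-\kappa$. ∎

### 6.2 Proofs for the Payoff Model

**Proof of Theorem 1(a).** If $A_{ij}\ne\hat A_{ij}$, then bordering $A_{PP'}$ with row $i$ and column $j$ gives a matrix with nonzero Schur complement $A_{ij}-\hat A_{ij}$. This matrix is invertible. So step 4 adds pivots at most $r$ times.

In every other pass, the added row satisfies $A_{i\bullet}y\ge v$ at a center $y$, or the added column satisfies $x^TA_{\bullet j}\le v$ at a center $x$. This is condition (i) of Lemma 2.

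Whenever step 1 does not return, the minimax theorem gives $y^*$ with $A_{i\bullet}y^*\le v-\gamma$ for all $i\in I$. This is condition (ii), and it also shows that the center in step 2 exists. The same holds for $J$. Lemma 2 with $\rho=r$ and $R=\sqrt n$ now gives $|I|,|J|=O(r\log(n/\gamma))$.

For the bisection, keep a row strategy that guarantees at least $v_-$ and a column strategy that guarantees at most $v_+$. Start with $v_\pm=\pm1$. While $v_+-v_->\varepsilon$, run Algorithm 1 with $v=\frac12(v_++v_-)$ and $\gamma=\frac14(v_+-v_-)$. Each run multiplies $v_+-v_-$ by at most $\frac34$, so there are $O(\log(1/\varepsilon))$ runs. ∎

**Proof of Theorem 1(b).** Let all rows after the first $r$ be zero. In the first $r$ rows, put $\mathrm{Id}$ in the first $r$ columns and $c=3/(2r)$ everywhere else. Then replace one uniformly random entry $(i^*,j^*)$, with $i^*\le r<j^*$, by $-1$. The rank is at most $r$.

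Let $w=\big(\frac12+\frac{(r-1)c}4\big)/r$, so that $c/4\le w<7/(8r)$. Consider the column strategy with weight $\frac14$ on $j^*$, weight $w+\frac14$ on column $i^*$, and weight $w-\frac c4$ on each other column in $[r]$. It pays $w$ to each of the first $r$ rows. Hence $\mathrm{val}(A)<7/(8r)$, and the strategy $y$ of any $\varepsilon$-equilibrium pays less than $1/r$ to every row.

Let $m=\sum_{j>r}y_j$. Averaging over the first $r$ rows gives
$$\frac1r+\frac m{2r}-\frac{(1+c)y_{j^*}}r<\frac1r ,$$
so $y_{j^*}>m/4$. Thus $y$ determines a list of at most three columns that contains $j^*$.

A deterministic algorithm with $q$ queries follows a fixed path until it finds the planted entry. Its success probability is therefore at most $\frac q{r(n-r)}+\frac3{n-r}$. By averaging, the same bound holds for randomized algorithms. Success probability $2/3$ forces $q\ge r(n-r)/3\ge rn/6$. ∎

### 6.3 Proofs for the Best-Response Model

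The proof of Theorem 2 uses three lemmas.

**Lemma 3.** If $|I|,k\le N+1$, then Search stops after $O(r\log(r/\varepsilon))$ calls to $\mathrm{BR}^{(C)}$. If it returns a certificate $(x,j)$, then $x^TA_{Ij}+h(x)>v-\ell\gamma$, and level $\ell$ is empty.

*Proof.* Suppose a certificate is returned. Since $j$ is a best response to $x$, every $y\in\Delta_{n_2}$ and $B\in\mathcal B_\ell$ satisfy
$$U(y,B)\ge x^TA_{I\bullet}y+h(x)\ge x^TA_{Ij}+h(x)\ge x^TA_{Ij}+u>b.$$
This proves the second claim.

Now suppose that $t$ passes end without returning. The function $\sum_ix_i(A_{i\bullet}y+\|Bf_i\|)$ is continuous, linear in $x$ and convex in $(y,B)$, on compact convex sets. By the minimax theorem and step 3,
$$\max_{x\in\Delta_I}\Big(\min_{j\in J}x^TA_{Ij}+h(x)\Big)=\min_{y\in\Delta_J,\,B\in\mathcal B_\ell}U(y,B)>b+\gamma/4 .$$
So some point of $Z$ satisfies all the half-spaces with margin $\gamma/4$. This is condition (ii) of Lemma 2, and it shows that the next center exists. Condition (i) holds by step 2.

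The normals $-(A_{Ij},1)$ have norm at most $\sqrt{N+2}$ and span at most $r+1$ dimensions. Lemma 2 gives $t=O(r\log(N/\gamma))=O(r\log(r/\varepsilon))$. ∎

**Lemma 4.** At all times during Algorithm 3, level $\ell-1$ is empty.

*Proof.* Level 0 is empty because $\mathcal B_0=\emptyset$. By Lemma 3, $\ell$ increases only when level $\ell$ is empty. Enlarging $I$ and decreasing $v$ both preserve emptiness.

It remains to consider appending a column to $D$. This replaces each $f_i$ by a longer vector $\tilde f_i=(f_i,\phi_i)$. Given a shape $\tilde B$ of size $k+1$, write
$$\tilde B^2=\begin{pmatrix}M&p\\p^T&\pi\end{pmatrix},\qquad\text{and set}\quad B=(M-pp^T/\pi)^{1/2}.$$
Then $B$ is a shape. Since $\pi\le1$, we have $\det B^2=\det\tilde B^2/\pi\ge\det\tilde B^2$. Also,
$$\|Bf_i\|=\min_\phi\|\tilde B(f_i,\phi)\|\le\|\tilde B\tilde f_i\|.$$
So a pair $(y,\tilde B)$ that violates emptiness after the update gives a pair $(y,B)$ that violated it before. ∎

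The next lemma is the central step. If Search finds a second candidate after the first has been answered, then the current measurements cannot explain the difference between the two.

**Lemma 5.** Each execution of step 4 of Algorithm 3 increases $V_\gamma(F)$ by more than $1/10$.

*Proof.* Let $I,v$ denote the state at step 1, and let $I^+=I\cup\{a\}$ and $v^+=\min(v,A_{a\bullet}y)$ denote the state at step 3. The two candidates satisfy
$$A_{i\bullet}y+\|Bf_i\|\le v-(\ell-\tfrac12)\gamma\qquad(i\in I),\tag{5}$$
$$A_{i\bullet}y'+\|B'f_i\|\le v^+-(\ell-\tfrac12)\gamma\qquad(i\in I^+).\tag{6}$$

Let $F=A_{I^+\bullet}D$, and let $g=A_{I^+\bullet}(y'-y)$ be the new measurement. Since $\frac12\log\frac54>\frac1{10}$, equation (1) reduces the claim to $q_\gamma(g\mid F)\ge\frac14$.

Suppose instead that $q_\gamma(g\mid F)<\frac14$. Then the least-squares solution $c$ satisfies
$$\|c\|<\tfrac12,\qquad|g_i-f_i^Tc|<\gamma/2\quad(i\in I^+).\tag{7}$$

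Apply (6) to the row $a$, and use $v^+\le A_{a\bullet}y$ and $\ell\ge1$. With (7), this gives
$$\|B'f_a\|\le-g_a-\gamma/2<-f_a^Tc\le\|B'f_a\|\,\|B'^{-1}c\| .$$
Hence $\|B'^{-1}c\|>1$, and Lemma 1 applies. It gives a shape $B''$ with $\log\det B''\ge(\frac12-\ell)\kappa+\kappa$, that is, $B''\in\mathcal B_{\ell-1}$.

Let $y''=\frac12(y+y')$. For $i\in I$, put $s_i=v-(\ell-1)\gamma-A_{i\bullet}y''$. By (5), (6), (7) and $v^+\le v$,
$$\|Bf_i\|\le s_i-\tfrac\gamma2+\tfrac12g_i\le s_i+\tfrac12f_i^Tc,$$
$$\|B'f_i\|\le s_i-\tfrac\gamma2-\tfrac12g_i\le s_i-\tfrac12f_i^Tc .$$
By (4), $\|B''f_i\|\le s_i$ for all $i\in I$. So $U(y'',B'')\le v-(\ell-1)\gamma$ in the state of step 1. This contradicts Lemma 4. ∎

**Proof of Theorem 2.** At step 5 we have $v-x^TA_{Ij}=\mathrm{gap}(x,\bar y)$, so any output is correct. We show that the algorithm stops within $N$ iterations.

Suppose it completes $N$ iterations without stopping, and let $V$ be the value of $V_\gamma(F)$ at that time. The potential never decreases, and $\ell\le N$ at the start of each of these iterations.

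Consider an iteration that ends by increasing $\ell$. If $V_\gamma(F)\le(\ell-\frac12)\kappa$ held at its step 5, then (2) would give $B_F\in\mathcal B_\ell$ and $h(x)\le\gamma$. Lemma 3 would then give
$$v-x^TA_{Ij}<(\ell+1)\gamma\le\varepsilon,$$
and the algorithm would have stopped. Hence $\ell<\frac12+40V$. So at most $1+40V$ iterations end in step 5.

By Lemma 5, at most $10V$ iterations end in step 4. Thus $N\le1+50V$.

The matrix $F$ has rank at most $r$, at most $N+1$ rows and columns, and entries in $[-2,2]$. Therefore
$$V\le\tfrac r2\log\big(1+4(N+1)^2/\gamma^2\big)=\tfrac r2\log\big(1+4(N+1)^4/\varepsilon^2\big).$$
Together with $N\le1+50V$, this contradicts (3).

*Queries.* There are at most $N+1$ calls to $\mathrm{BR}^{(R)}$ and at most $2N$ runs of Search. Lemma 3 bounds the calls to $\mathrm{BR}^{(C)}$. The only payoffs needed are those between known rows and known columns. This gives the three stated counts.

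*Running time.* Apart from linear algebra, the algorithm solves the convex programs in steps 1 and 3 of Search. They have $N^{O(1)}$ variables and are needed only to additive accuracy $\kappa$ and $\gamma/4$. We check the hypotheses of the ellipsoid method [24, Chapter 4].

- All shapes involved may be restricted to $\log\det B\ge-N^{O(1)}$. This follows from the definition of $\mathcal B_\ell$ and from the lower bound on $\Phi_t$ in the proof of Lemma 2. The domains are then bounded, and the objectives are $2^{N^{O(1)}}$-Lipschitz.
- After one simplex coordinate is eliminated, each feasible region contains a ball of radius $2^{-N^{O(1)}}$. For the center program this follows from the margin $\gamma/4$ in the proof of Lemma 3.
- The constraint $u\le h(x)$ is weakly separated by the inequality $u\le\sum_ix_i\|Bf_i\|$, where $B$ nearly attains $h(x)$. Finding $B$ is a convex program of the same kind. All other constraints are explicit.

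Tighten the constraints by $2^{-N^{O(1)}}$. The ellipsoid method then returns, in polynomial time, exactly feasible points of the required accuracy. They can be rounded to $N^{O(1)}$ bits, so bit lengths do not grow from one iteration to the next. ∎

**Proof of Corollary 1.** The Shapley–Snow theorem [25] states that a matrix game with nonzero value has an invertible square submatrix $C$ such that the value equals $\det C/(\mathbf 1^T\mathrm{adj}(C)\mathbf 1)$.

For a submatrix of the integer matrix $WA$, the size of $C$ is at most $r$. Its value is therefore a rational number with denominator at most $L=r^{r+1}W^r$. So two distinct values of submatrices of $A$ differ by at least $1/(WL^2)$.

Run Algorithm 3 with $\varepsilon=1/(2WL^2)$, and let $I,J$ be the supports of its output. Then
$$\mathrm{val}(A_{I\bullet})\le\mathrm{val}(A)\le\mathrm{val}(A_{\bullet J})\le\mathrm{val}(A_{I\bullet})+\varepsilon,$$
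so the three values are equal.

Solving $A_{I\bullet}$ for the row player is a linear program in $|I|+1$ variables, and $\mathrm{BR}^{(C)}$ is a separation oracle for its payoff constraints. A linear program whose constraints have bounded bit length can be solved exactly in polynomial time from such an oracle [24, Theorem 6.4.9]. The same applies to $A_{\bullet J}$ for the column player. The two solutions form an equilibrium of $A$.

Finally, in an extensive-form game,
$$A_{ij}=\sum_{z}u_z\,p_z\,\alpha_z(i)\,\beta_z(j),$$
where the sum is over leaves. Here $u_z$ is the payoff at $z$, $p_z$ is the product of the chance probabilities on its path, and $\alpha_z(i),\beta_z(j)$ indicate that the pure strategies follow that path. So the rank is at most the number of leaves. ∎

### 6.4 Proof of Theorem 3

Let $k=\lfloor r/4\rfloor$, $L=\lfloor\log_8(1/\varepsilon)\rfloor$ and $n=kL$. Split $[n]$ into $k$ consecutive blocks of length $L$. If $i$ is in position $p$ of its block, put $a_i=2^{-p}$. Define a skew-symmetric matrix by setting, for $i>j$,
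$$A_{ij}=\begin{cases}a_ia_j(a_j-a_i)&\text{if $i$ and $j$ are in the same block,}\\ 8^{-L}(1+1/i)&\text{otherwise.}\end{cases}$$
Each diagonal block has rank at most 2. The parts below and above the diagonal blocks each have rank at most $k$. So $\mathrm{rank}(A)\le4k\le r$.

Fix $j$. The map $a\mapsto aa_j(a_j-a)$ is strictly increasing on $(0,a_j/2]$. Entries of the first kind are at least $2\cdot8^{-L}$, and entries of the second kind are smaller than that. Hence $A_{j+1,j},\dots,A_{n,j}$ is strictly decreasing, and all its terms exceed $8^{-L}\ge\varepsilon$.

It follows that every best response to a mixture supported on $[t]$ lies in $[t+1]$. By skew-symmetry this holds for both players. Start from row 1 and column 1. The largest known row and the largest known column then always differ by at most one. So each call raises that player's largest known index by at most two.

The value of the game is 0. If $y$ does not use column $n$, then row $n$ earns more than $\varepsilon$ against it. The same holds with the players exchanged. So both strategies of an $\varepsilon$-equilibrium use index $n$, and each oracle is called at least $(n-1)/2$ times. ∎

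### 6.5 Proof of Theorem 4

Choose a square submatrix of size $\mathrm{rank}(A)$ with the largest absolute determinant. By Cramer's rule, and after padding with zeros, $A=MW$ with $M\in[-1,1]^{n_1\times r}$ and $W\in[-1,1]^{r\times n_2}$.

Fix the realized sequence $j_1,\dots,j_T$. Put $g_t=A_{\bullet j_t}$, $w_t=W_{\bullet j_t}$ and
$$q_t=q_{1/\sqrt r}\big(w_t\mid[w_1\cdots w_{t-1}]\big).$$
Equation (1), the inequality $\min(1,q)\le2\log(1+q)$ and the AM–GM inequality give
$$\sum_{t\le T}\min(1,q_t)\le2r\log(1+rT).\tag{8}$$

Let $\Psi_t=\mathbb E_\xi\max_i\sum_{\tau\le t}\xi_\tau g_\tau(i)$, with independent weights $\xi_\tau\sim\mathcal N(1,\sigma^2)$. Then $\Psi_0=0$, and $\Psi_T\ge\max_i\sum_tg_t(i)$ by Jensen's inequality.

Fix $t$. For $\xi\in\mathbb R^{t-1}$, let $G(\xi)=\sum_{\tau<t}\xi_\tau g_\tau$. Let $\iota(\xi)$ be a maximizing coordinate of $G(\xi)$, chosen to agree with the oracle when $\xi>0$. For $t=1$ take $\iota=i_1$. Put $\mu_t=\mathbb E_\xi\,g_t(\iota(\xi))$.

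Let $c$ be the least-squares solution that defines $q_t$. The rows of $M$ have norm at most $\sqrt r$, so
$$\|c\|\le\sqrt{q_t},\qquad\|g_t-G(c)\|_\infty\le\sqrt{q_t}.$$
For every real $s$ it follows that
$$\max\big(G(\xi)+sg_t\big)\le\max G(\xi+sc)+|s|\sqrt{q_t}\le\max G(\xi)+s\,g_t\big(\iota(\xi+sc)\big)+2|s|\sqrt{q_t}.$$

By Pinsker's inequality, the laws of $\xi$ and $\xi+sc$ are within total variation distance $|s|\sqrt{q_t}/(2\sigma)$. Take expectations over $\xi$, and then over $s=\xi_t$. Since $\mathbb Es=1$, $\mathbb Es^2\le2$ and $\sigma\le1$, we get
$$\Psi_t-\Psi_{t-1}\le\mu_t+5\sqrt{q_t}/\sigma.$$
Also $\Psi_t-\Psi_{t-1}\le\mathbb E|s|\le\mu_t+3$, so $q_t$ may be replaced by $\min(1,q_t)$. Summing over $t$ and using (8) with Cauchy–Schwarz gives
$$\max_i\sum_tg_t(i)\le\sum_t\mu_t+\frac5\sigma\sqrt{2rT\log(1+rT)}.$$

Given the past, $i_t$ and $j_t$ are independent. The probability that some weight in round $t$ is not positive is at most $Te^{-1/(2\sigma^2)}=1/T$. So $\mathbb E\mu_t\le\mathbb EA_{i_tj_t}+2/T$, and
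$$\mathbb E\Big[\max_i\sum_tA_{ij_t}-\sum_tA_{i_tj_t}\Big]=O\big(\sqrt{rT}\log(rT)\big).$$
The same bound holds for the column player. Adding the two bounds and dividing by $T$ proves the theorem. ∎
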